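# A SHORT PROOF OF THE SPECTRAL CONVERGENCE CRITERIA FOR OVERLAPPING OPTIMIZED SCHWARZ METHODS FOR POISSON'S EQUATION IN A RECTANGLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimized Schwarz method with Robin transmission conditions is studied at the continuous level for Poisson's equation in a rectangle covered by a regular array of overlapping squares. Garay, Magoulès, and Szyld represented this iteration by an infinite matrix and gave convergence theorems under spectral hypotheses. Short, self-contained proofs of these theorems are presented. The main step shows that the squares of the truncated matrices converge in norm. Consequently, the synchronous method converges geometrically if the spectral radii of the truncations are bounded by a number less than one. The two further hypotheses of the original theorem, on eigenvectors and on eigenvalue decay, are not needed. The asynchronous theorem is recovered under its componentwise contraction hypothesis.

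**Key words.** optimized Schwarz methods, cross points, asynchronous iterations, finite sections, spectral radius

**AMS subject classifications.** 65N55, 65F10, 47A10

## 1. Introduction

Our goal is to give a simple explanation of why the convergence of an overlapping optimized Schwarz method with cross points can be read off from a sequence of finite matrices.

In optimized Schwarz (OS) methods of order zero, neighboring subdomains exchange the Robin data $\partial u/\partial\nu+\alpha u$, where $\alpha>0$ is a tuning parameter; see [6, 11]. In a synchronous implementation, all subdomains are updated together. In an asynchronous one, each subdomain proceeds with whatever data have reached it. For a chain of subdomains, the Fourier modes of the error evolve independently and can be estimated one at a time [3, 5]. For a two-dimensional array, the modes are coupled.

Garay, Magoulès, and Szyld [8], extending their conference paper [7], treated the coupled case. They expanded the local errors in generalized Fourier series with bounded coefficients [8, Theorem 3.2] and introduced the infinite matrix $\hat T$ that advances these coefficients by one iteration. Let $\hat T_K$ be its truncation to $K$ modes per side. Their synchronous theorem [8, Theorem 4.1] asserts convergence for piecewise $C^3$ initial errors under three hypotheses:

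- (H1) $\rho(\hat T_K)\le\rho<1$ for all $K$.
- (H2) Every $\hat T_K$ has a basis of eigenvectors.
- (H3) For some $\epsilon>0$ and $n_\epsilon$, the eigenvalues of every $\hat T_K$, ordered by non-increasing modulus, satisfy $|\lambda_j|^n\le j^{-1-\epsilon}$ for $n\ge n_\epsilon$.

Their asynchronous theorem [8, Theorem 6.1] assumes that $\rho(|\hat T|)<1$ and that a multiple of a bounded Perron vector of $|\hat T|$ dominates the first coefficient vector. We know of no other proofs of these results.

We prove all three theorems, the synchronous one under (H1) alone. Two observations shorten the argument. First, if the Robin data are expanded in orthonormal bases, then Green's identity gives a single short formula for all entries that couple different modes, for interior and boundary subdomains alike. This replaces the computer-generated expressions of [8] and their case-by-case estimates. Second, summation by parts in this formula shows that the *squares* of the truncations converge in operator norm. This gives the convergence of their spectral radii.

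The separation of variables and the truncated matrices come from [7, 8]. The use of Robin data in $L^2$ goes back to Lions [11] and Després [4]. For overlapping subdomains it appears, together with powers of the iteration operator, in the analysis of the Helmholtz equation by Gong, Gander, Graham, Lafontaine, and Spence [9]. Fourier truncation of the classical Schwarz method on two discs is studied by different means in [13]. The continuity of the spectral radius at compact operators is classical [12], and so is the nested-box argument for asynchronous iterations [1, 2]; we include both arguments. The norm convergence of the squared truncations (Lemma 4.3) appears to be new.

The iteration matrix is derived in Sections 2 and 3. Section 4 treats the synchronous method, and Sections 5 and 6 the asynchronous one. Two short proofs are given in appendices. No result of [8] is used.

## 2. Formulation of the problem

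We use the setting of [8]. Throughout,

$$\alpha>0,\qquad 0<2\gamma<H,\qquad h=H-2\gamma .$$

Let $u_*$ solve $-\Delta u=f$ in $\Omega=(0,ph+2\gamma)\times(0,qh+2\gamma)$, with $u=g$ on $\partial\Omega$. The subdomains are the squares

$$\Omega^{(s,r)}=\big((s-1)h,(r-1)h\big)+(0,H)^2,\qquad 1\le s\le p,\quad 1\le r\le q .$$

A side of a subdomain is *physical* if it lies in $\partial\Omega$, and *artificial* otherwise. Let $\mathcal G$ be the finite set of artificial sides. Each $\Gamma\in\mathcal G$ is labeled by the subdomain $\Omega_\Gamma$ to which it belongs. Let $\Omega_\Gamma^+$ be the next subdomain in the direction of the outward normal $\nu$ of $\Gamma$, and put $R_\Gamma=\partial/\partial\nu+\alpha$. We need two geometric facts.

- (G1) The open segment $\Gamma$ crosses the interior of $\Omega_\Gamma^+$, at distances $2\gamma$ and $H-2\gamma$ from the two sides parallel to it.
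- (G2) Each end of $\Gamma$ lies on a side of $\Omega_\Gamma$ and on a side of $\Omega^+_\Gamma$ that are perpendicular to $\Gamma$. These two sides are collinear, so they are both physical or both artificial. We speak of a *Dirichlet end* or a *Robin end*, respectively.

One OS step solves Poisson's equation in each subdomain $D$, with the values $g$ on the physical sides and with Robin data taken from $\Omega_\Gamma^+$ on each artificial side $\Gamma$. The local errors $\eta_n^D=u_n^D-u_*$ therefore satisfy

$$
\begin{cases}
\Delta\eta^D_{n+1}=0&\text{in }D,\\
\eta^D_{n+1}=0&\text{on the physical sides of }D,\\
R_\Gamma\eta^D_{n+1}=R_\Gamma\eta_n^{\Omega_\Gamma^+}&\text{on each artificial side }\Gamma\text{ of }D.
\end{cases}\tag{2.1}
$$

By the Lax–Milgram lemma, this local problem has a unique weak solution in $H^1(D)$ for all Robin data in $L^2$, and the solution depends continuously on the data.

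We call $\eta_0$ *admissible* if $R_\Gamma\eta_0^{\Omega_\Gamma^+}\in L^2(\Gamma)$ for all $\Gamma\in\mathcal G$. Piecewise $C^3$ initial errors are admissible. We write $\|\eta\|_\infty=\max_D\sup_D|\eta^D|$.

Constants $C,c>0$ may depend on $\alpha,\gamma,H,p,q$, but not on mode numbers or on $K$. The notation $x_m\asymp y_m$ means $cy_m\le x_m\le Cy_m$.

## 3. The OS iteration as a fixed point iteration for Robin data

Identify $\Gamma\in\mathcal G$ with $(0,H)$, oriented by increasing $x$ or $y$. Consider the problem $-\phi''=\mu^2\phi$, with $\phi=0$ at a Dirichlet end and $\partial_\nu\phi+\alpha\phi=0$ at a Robin end. This is a regular Sturm–Liouville problem, so its normalized eigenfunctions $\phi_m=\phi_{\Gamma,m}$ form an orthonormal basis of $L^2(\Gamma)$. They are

$$\phi_m(t)=N_m\cos(\mu_mt-\theta_{0,m}),\qquad \mu_mH=(m-1)\pi+\theta_{0,m}+\theta_{H,m},\qquad m\ge1, \tag{3.1}$$

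where $\mu_m>0$, and $\theta_{z,m}$ equals $\pi/2$ if $z$ is a Dirichlet end and $\arctan(\alpha/\mu_m)$ if $z$ is a Robin end. Hence

$$\mu_m\asymp m,\qquad N_m^2=2/H+O(1/m),\qquad |\phi_m|\le C,\qquad|\phi_m'|\le Cm. \tag{3.2}$$

We omit the subscript $\Gamma$ when only one side is involved.

Let $d\in[0,H]$ be the distance from $\Gamma$ within $\Omega_\Gamma$. The local solution with Robin datum $\phi_m$ on $\Gamma$ and zero data elsewhere is

$$U_{\Gamma,m}=\phi_m(t)\psi_m(d),\qquad 
\psi_m(d)=\frac{e^{-\mu_md}+\kappa_me^{-\mu_m(2H-d)}}{\mu_m+\alpha-\kappa_m(\mu_m-\alpha)e^{-2\mu_mH}} .$$

Here $\kappa_m=-1$ if the side opposite to $\Gamma$ is physical, and $\kappa_m=(\mu_m-\alpha)/(\mu_m+\alpha)$ otherwise. Indeed, $\psi_m''=\mu_m^2\psi_m$, $-\psi_m'(0)+\alpha\psi_m(0)=1$, and $\psi_m$ satisfies the homogeneous condition at $d=H$. Since $|\kappa_m|\le1$,

$$m|\psi_m(d)|+|\psi_m'(d)|\le Ce^{-\mu_md},\qquad\psi_m(0)\asymp1/m. \tag{3.3}$$

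Define the matrix $T$, indexed by $\mathcal G\times\mathbb N$, through its blocks. If $\Omega_{\Gamma'}=\Omega_\Gamma^+$, put

$$T^{\Gamma\Gamma'}_{jm}=\int_\Gamma (R_\Gamma U_{\Gamma',m})\,\phi_{\Gamma,j}.$$

All other blocks are zero.

**LEMMA 3.1.** *Let $\Omega_{\Gamma'}=\Omega_\Gamma^+$. If $\Gamma$ and $\Gamma'$ are parallel, then $T^{\Gamma\Gamma'}$ is diagonal, with entries $O(e^{-cm})$. If they are perpendicular, then*

$$T^{\Gamma\Gamma'}_{jm}=\frac{b_{\Gamma,j}\,c_{\Gamma',m}}{\mu_{\Gamma,j}^2+\mu_{\Gamma',m}^2},\qquad b_{\Gamma,j}=\phi_{\Gamma,j}(z),\qquad c_{\Gamma',m}=\pm\phi_{\Gamma',m}'(a)+\alpha\phi_{\Gamma',m}(a). \tag{3.4}$$

*Here the point where the two sides meet is the Robin end $z$ of $\Gamma$ and the interior point $a\in\{2\gamma,H-2\gamma\}$ of $\Gamma'$. The sign is given by the direction of the normal of $\Gamma$. In all cases,*

$$|T^{\Gamma\Gamma'}_{jm}|\le\frac{Cm}{j^2+m^2}, \tag{3.5}$$

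*and $T$ is bounded on $\ell^2=\ell^2(\mathcal G\times\mathbb N)$.*

*Proof.* Write $\psi=\psi_{\Gamma',m}$. Parallel sides have the same basis by (G2). On $\Gamma$ we then have

$$R_\Gamma U_{\Gamma',m}=(\pm\psi'(d)+\alpha\psi(d))\,\phi_{\Gamma,m},\qquad d\in\{2\gamma,H-2\gamma\},$$

and (3.3) gives the first claim.

For perpendicular sides, measure length along $\Gamma$ from $z$, and write $\phi$ for $\phi_{\Gamma,j}$ in this coordinate. Then $R_\Gamma U_{\Gamma',m}=c_{\Gamma',m}\psi$ on $\Gamma$. By (G2), $\phi$ and $\psi$ satisfy the same homogeneous condition at $H$, and $\phi'(0)=\alpha\phi(0)$. Therefore

$$(\mu_{\Gamma,j}^2+\mu_{\Gamma',m}^2)\int_0^H\psi\phi=\big[\psi'\phi-\psi\phi'\big]_0^H=\big(-\psi'(0)+\alpha\psi(0)\big)\phi(0)=\phi(0).$$

This is (3.4), and (3.5) follows from (3.2). Finally, $m/(j^2+m^2)\le2/(j+m)$. Hilbert's inequality [10, Chapter IX] states that the matrix $(1/(j+m))_{j,m\ge1}$ is bounded on $\ell^2(\mathbb N)$, so $T$ is bounded. ∎

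For $\mathbf w\in\ell^2$, let $\eta[\mathbf w]$ be the family of local solutions with Robin data $\sum_mw_{\Gamma,m}\phi_{\Gamma,m}$. Let $P_K$ be the projection onto the modes $m\le K$.

**LEMMA 3.2.** *For $\mathbf w\in\ell^2$ and every subdomain $D$,*

$$\eta[\mathbf w]^D=\sum_{\Gamma:\,\Omega_\Gamma=D}\ \sum_{m=1}^\infty w_{\Gamma,m}U_{\Gamma,m} \tag{3.6}$$

*uniformly on $\overline D$, and $\|\eta[\mathbf w]\|_\infty\le C\|\mathbf w\|_2$. The function $R_\Gamma\eta[\mathbf w]^{\Omega_\Gamma^+}$ lies in $L^2(\Gamma)$ and has the coefficients $(T\mathbf w)_{\Gamma,j}$.*

*Proof.* For finitely supported $\mathbf w$, the two identities hold by definition. Since $|U_{\Gamma,m}|\le C/m$, the Cauchy–Schwarz inequality gives the uniform convergence of the series and the bound on its sum. The sum is $\eta[\mathbf w]$ because $\eta[P_K\mathbf w]\to\eta[\mathbf w]$ in $H^1$.

The gradients of uniformly convergent harmonic functions converge at interior points. By (G1), $R_\Gamma\eta[P_K\mathbf w]^{\Omega_\Gamma^+}$ thus tends to $R_\Gamma\eta[\mathbf w]^{\Omega_\Gamma^+}$ pointwise on $\Gamma$. It also converges in $L^2(\Gamma)$, since $TP_K\mathbf w\to T\mathbf w$. The two limits agree almost everywhere. ∎

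Let $\eta_0$ be admissible, and let $\mathbf w_1$ contain the coefficients of the initial data $R_\Gamma\eta_0^{\Omega^+_\Gamma}$. By Lemma 3.2, the iteration (2.1) is well defined and reads

$$\eta_n=\eta[\mathbf w_n],\qquad\mathbf w_{n+1}=T\mathbf w_n,\qquad n\ge1. \tag{3.7}$$

The error series of [8] are the series (3.6) in a different normalization.¹ There, the $m$th separated solution has amplitude $\asymp m^{-5/2}$ on $\Gamma$, whereas $U_{\Gamma,m}$ has amplitude $N_m\psi_m(0)\asymp m^{-1}$. The coefficient vectors $\mathbf B_n$ and the matrix $\hat T$ of [8] are therefore

$$\mathbf B_n=W\mathbf w_n,\qquad\hat T=WTW^{-1},\qquad W\text{ diagonal},\quad|W_{\Gamma,m}|\asymp m^{3/2}. \tag{3.8}$$

Diagonal scaling commutes with truncation, so

$$\rho(\hat T_K)=\rho(T_K),\qquad\text{where } T_K=P_KTP_K. \tag{3.9}$$

The next result, together with (3.6), recovers [8, Theorem 3.2]. Its proof is in Appendix B. Our convergence proofs do not depend on it.

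**THEOREM 3.3.** *Suppose that the initial Robin data are $C^2$ on each closed artificial side. Then $\mathbf B_n$ is a bounded sequence for each $n\ge2$, and the entries of $\mathbf B_1$ belonging to interior subdomains are bounded. If the initial data vanish at all Dirichlet ends, then all of $\mathbf B_1$ is bounded.*

The hypothesis holds when $\eta_0$ is $C^3$ on each closed subdomain. It is the form in which piecewise $C^3$ regularity is used in [8, Appendix C].

¹ As in [8, Section 3], $\hat T$ is the exact map from $\mathbf B_n$ to $\mathbf B_{n+1}$. Accordingly, we read [8, (3.10)] with a plus sign between its two terms, as [8, (3.6)] requires. We also read each term of [8, (3.26)–(3.29)] as the separated solution that satisfies the three homogeneous boundary conditions, with the same frequency in both factors.

## 4. Convergence of the synchronous method

The following theorem contains [8, Theorem 4.1].

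**THEOREM 4.1.** *Let $\alpha>0$ and $0<2\gamma<H$. Then*

$$\lim_{K\to\infty}\rho(\hat T_K)=\rho(T),$$

*where $\rho(T)$ is the spectral radius on $\ell^2$. For every $\vartheta>\rho(T)$ there is a constant $C_\vartheta$ such that, for every admissible initial error,*

$$\|\eta_n\|_\infty\le C_\vartheta\,\vartheta^{\,n}\|\mathbf w_1\|_2,\qquad n\ge1. \tag{4.1}$$

*In particular, if $\rho(\hat T_K)\le\rho<1$ for all $K$, then the synchronous OS iteration converges uniformly and geometrically to $u_*$ for every admissible initial error.*

The estimate (3.5) only compares $T$ with the Hilbert matrix, which is not compact, so it does not give $T_K\to T$ in norm. However, a product of two blocks (3.4) contains the same eigenfunction evaluated at an end of a side and at an interior point of that side. The product of these values oscillates in $m$. The following lemma, proved in Appendix A by summation by parts, shows that this saves a factor $m$.

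**LEMMA 4.2.** *Fix $\Gamma\in\mathcal G$, an end $z$, a point $a\in(0,H)$, and a sign. Let $c_m=\pm\phi_m'(a)+\alpha\phi_m(a)$. Let $b_m=\phi_m(z)$ if $z$ is a Robin end, and $b_m=\phi_m'(z)/\mu_m$ if it is a Dirichlet end. There is a constant $C$ such that*

$$\Big|\sum_{m=1}^Kb_mc_m\omega_m\Big|\le C\sum_{m=1}^K\omega_m$$

*for all $K$ and all sequences $\omega_1\ge\omega_2\ge\dots\ge0$.*

**LEMMA 4.3.** *The operator $T^2$ is compact on $\ell^2$, and $\|T_K^2-T^2\|\to0$.*

*Proof.* We first show that $TP_KT\to T^2$ in norm. Since $\mathcal G$ is finite, it suffices to consider a single product $T^{\Gamma\Gamma'}P_KT^{\Gamma'\Gamma''}$ of nonzero blocks. If one factor is diagonal with entries tending to zero, then $\|T^{\Gamma\Gamma'}(I-P_K)T^{\Gamma'\Gamma''}\|\to0$, as required.

Otherwise both factors have the form (3.4), and the $(j,l)$ entry of the product is

$$b_{\Gamma,j}\,c_{\Gamma'',l}\sum_{m=1}^Kb_{\Gamma',m}c_{\Gamma',m}\,\omega_m,\qquad
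\omega_m=\frac1{(\mu_{\Gamma,j}^2+\mu_{\Gamma',m}^2)(\mu_{\Gamma',m}^2+\mu_{\Gamma'',l}^2)} .$$

The weights $\omega_m$ decrease. By (3.2) and Lemma 4.2, the modulus of this entry is at most

$$Cl\sum_{m=1}^\infty\frac1{(j^2+m^2)\,l^2}\le\frac Cl\int_0^\infty\frac{dx}{j^2+x^2}=\frac{C\pi}{2jl}.$$

This bound is independent of $K$ and square summable over $(j,l)$. As $K\to\infty$, each entry tends to the corresponding entry of $T^{\Gamma\Gamma'}T^{\Gamma'\Gamma''}$. Dominated convergence gives convergence in the Hilbert–Schmidt norm, and hence in the operator norm.

Thus $T^2$ is a norm limit of operators of finite rank. It is therefore compact, so $P_KT^2P_K\to T^2$ in norm. It follows that $T_K^2=P_K(TP_KT)P_K\to T^2$ in norm. ∎

*Proof of Theorem 4.1.* We work over $\mathbb C$ and put $A=T^2$ and $A_K=T_K^2$. Choose $\delta>\liminf_K\rho(A_K)$ such that the circle $|\lambda|=\delta$ misses the spectrum of $A$. Since $A$ is compact, this excludes only countably many values of $\delta$. Let $M$ be the maximum of $\|(\lambda-A)^{-1}\|$ on the circle.

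For infinitely many $K$ we have both $\rho(A_K)<\delta$ and $\|A_K-A\|\le1/(2M)$. For these $K$, a Neumann series gives $\|(\lambda-A_K)^{-1}\|\le2M$ on the circle, and so

$$\|A_K^n\|=\Big\|\frac1{2\pi i}\oint_{|\lambda|=\delta}\lambda^n(\lambda-A_K)^{-1}\,d\lambda\Big\|\le2M\delta^{n+1}.$$

Letting $K\to\infty$ with $n$ fixed, we obtain $\|A^n\|\le2M\delta^{n+1}$. Hence $\rho(A)\le\delta$, and therefore $\rho(A)\le\liminf_K\rho(A_K)$.

Conversely, for every $n$,

$$\limsup_K\rho(A_K)\le\lim_K\|A_K^n\|^{1/n}=\|A^n\|^{1/n},$$

and the right-hand side tends to $\rho(A)$. Thus $\rho(A_K)\to\rho(A)$. Taking square roots and using (3.9) proves the first claim.

By (3.7) and Lemma 3.2, $\|\eta_n\|_\infty\le C\|T^{n-1}\|\,\|\mathbf w_1\|_2$. The spectral radius formula now gives (4.1). ∎

We make two remarks on the hypotheses. First, the proof in [8, Appendix E] expands the truncated initial vector in an eigenbasis of $\hat T_K$ and uses a bound for its coordinates that is uniform in $K$. The existence of eigenbases does not by itself give such a bound, because their conditioning may deteriorate with $K$. The proof above avoids this step.

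Second, the condition $\lim_K\rho(\hat T_K)<1$ is also necessary for convergence from all admissible initial errors. If it fails, then the compact operator $T^2$ has an eigenvector $\mathbf w$ with an eigenvalue $|\lambda|\ge1$. For $\eta_0=\eta[\mathbf w]\ne0$ we get $\eta_{2n}=\lambda^n\eta_0$. The errors generated by the real and imaginary parts of $\eta_0$ thus cannot both tend to zero.

## 5. The asynchronous method

We use the standard model, as in [8, Section 5]. At the $n$th time stamp, the subdomains in a set $\sigma(n)$ complete an update, and the others keep their values. A subdomain $D\in\sigma(n)$ obtains its datum on $\Gamma$ from the approximation that $\Omega_\Gamma^+$ held at the time stamp $\tau_\Gamma(n)$.

Denote the errors by $\tilde\eta_n$, with $\tilde\eta_0=\eta_0$. For $D\in\sigma(n)$, the error $\tilde\eta_n^D$ solves the local problem in (2.1) with the data $R_\Gamma\tilde\eta_{\tau_\Gamma(n)}^{\Omega_\Gamma^+}$. For $D\notin\sigma(n)$, we have $\tilde\eta_n^D=\tilde\eta_{n-1}^D$. The schedule is assumed to satisfy

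$$0\le\tau_\Gamma(n)<n,\qquad\lim_{n\to\infty}\tau_\Gamma(n)=\infty,\qquad D\in\sigma(n)\text{ for infinitely many }n, \tag{5.1}$$

for all $\Gamma$ and $D$.

## 6. Convergence of the asynchronous method

Absolute values and inequalities are now understood componentwise. As before, $\mathbf B_1=W\mathbf w_1$ is the coefficient vector obtained when every subdomain is solved once with the initial data.

**THEOREM 6.1.** *Let $\alpha>0$ and $0<2\gamma<H$, and let $\eta_0$ be admissible. Suppose that there are a bounded vector $v\ge0$ and numbers $0<\rho<1$ and $a_0>0$ such that*

$$|\hat T|v\le\rho v,\qquad|\mathbf B_1|\le a_0v .$$

*Then $\|\tilde\eta_n\|_\infty\to0$ for every schedule satisfying (5.1).*

The hypotheses of [8, Theorem 6.1] provide such a vector, namely the Perron vector of $|\hat T|$. That theorem is therefore a special case.

*Proof.* Put $\mathbf x=a_0|W|^{-1}v$. By (3.8), $x_{\Gamma,m}=O(m^{-3/2})$, so $\mathbf x\in\ell^2$. Moreover, $|T|\mathbf x\le\rho\mathbf x$ and $|\mathbf w_1|\le\mathbf x$. Lemma 3.2 yields the following statement for every $\lambda>0$.

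> (∗) Suppose that a subdomain is solved with data whose coefficients are bounded in modulus by the corresponding entries of $\lambda\mathbf x$. Then its new error is bounded by $C\lambda\|\mathbf x\|_2$, and the coefficients of the data it supplies to its neighbors are bounded by the corresponding entries of $\rho\lambda\mathbf x$.

Let $\mathbf y_n$ contain the coefficients of $R_\Gamma\tilde\eta_n^{\Omega_\Gamma^+}$ for $\Gamma\in\mathcal G$, so that $\mathbf y_0=\mathbf w_1$. By (∗) and induction on $n$, all iterates are well defined and $|\mathbf y_n|\le\mathbf x$ for all $n\ge n_0:=0$.

Suppose that $|\mathbf y_n|\le\rho^k\mathbf x$ for all $n\ge n_k$. By (5.1), there is $n'$ such that $\tau_\Gamma(n)\ge n_k$ for all $\Gamma$ and all $n\ge n'$. There is then $n_{k+1}$ such that every subdomain is updated between $n'$ and $n_{k+1}$. For $n\ge n_{k+1}$, the latest update of each subdomain has used data bounded by $\rho^k\mathbf x$. Hence (∗) gives

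$$|\mathbf y_n|\le\rho^{k+1}\mathbf x,\qquad\|\tilde\eta_n\|_\infty\le C\rho^k\|\mathbf x\|_2,\qquad n\ge n_{k+1}.$$

The theorem follows by induction on $k$. ∎

We end with a remark on the nonoverlapping case $\gamma=0$, which occurs in the computations of [8]. The hypotheses of the two convergence theorems of [8] cannot hold in that case, so nothing is lost by excluding it.

Indeed, for $\gamma=0$ the point $a$ in (3.4) is a Robin end and $c_m=2\alpha\phi_m(a)$. The perpendicular blocks then have entries $O(1/(j^2+m^2))$. A parallel block has diagonal entries $2\alpha\psi_m(0)-1=-1+O(1/m)$ if its two sides coincide as segments, and exponentially small entries otherwise. Thus $T=-\Pi+S$, where $\Pi$ exchanges the two sides of each interface and $S$ is Hilbert–Schmidt. With $N=K|\mathcal G|$, we obtain $\operatorname{tr}T_K^2=N+O(\sqrt N)$, and so

$$\rho(\hat T_K)^2\ge|\operatorname{tr}T_K^2|/N\to1 .$$

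This rules out (H1). It also rules out a positive $v$ with $|\hat T|v\le\rho v$ and $\rho<1$, since such a vector implies (H1).

## 7. Conclusion

For a regular array of overlapping squares, the series representation and the two convergence theorems of [8] follow from Lemma 3.1 and summation by parts. In the synchronous case, the spectral radii of the truncations converge to the spectral radius of the iteration operator. The method converges for all admissible initial errors exactly when this limit is less than one. As in [8], the convergence statements are conditional: we have not determined for which $\alpha$, $\gamma$, $p$, and $q$ the spectral hypotheses hold.

## Appendix A. Proof of Lemma 4.2

The product $b_mc_m$ does not change when $\phi_m$ is replaced by $-\phi_m$. After reflecting the interval, we may therefore assume that $z=0$.

Let $\chi$ be half the number of Robin ends of $\Gamma$. Let $\beta=0$ if $z$ is a Robin end, and $\beta=\pi/2$ otherwise. By (3.1),

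$$\mu_m=(m-\chi)\pi/H+O(1/m),\qquad\theta_{0,m}=\beta+O(1/m).$$

For both types of end,

$$b_m=N_m\big(1+O(1/m)\big),\qquad c_m=\mp N_m\mu_m\sin(\mu_ma-\theta_{0,m})+O(1).$$

With $\xi=\pi a/H\in(0,\pi)$, it follows from (3.2) that

$$b_mc_m=\mp\frac{2\pi}{H^2}\,m\sin(m\xi-\chi\xi-\beta)+O(1). \tag{A.1}$$

We use twice the summation by parts formula

$$\sum_{m=1}^Kx_my_m=X_Ky_K+\sum_{m=1}^{K-1}X_m(y_m-y_{m+1}),\qquad X_m=x_1+\dots+x_m .$$

First take $x_m=\sin(m\xi-\chi\xi-\beta)$ and $y_m=m$. Summing a geometric series gives $|X_m|\le1/\sin(\xi/2)$. Together with (A.1), this shows that

$$\Big|\sum_{m=1}^Kb_mc_m\Big|\le CK\qquad\text{for all }K.$$

Now take $x_m=b_mc_m$ and $y_m=\omega_m$. Since the weights are nonnegative and non-increasing,

$$\Big|\sum_{m=1}^Kb_mc_m\omega_m\Big|\le CK\omega_K+C\sum_{m=1}^{K-1}m(\omega_m-\omega_{m+1})=C\sum_{m=1}^K\omega_m .\qquad∎$$

## Appendix B. Proof of Theorem 3.3

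Let $X$ be the space of vectors with $w_{\Gamma,m}=O(m^{-3/2})$. By (3.8), $\mathbf B_n$ is bounded if and only if $\mathbf w_n\in X$. The operator $T$ maps $X$ into itself, by (3.5) and

$$\sum_{m=1}^\infty\frac{m^{-1/2}}{j^2+m^2}\le\int_0^\infty\frac{x^{-1/2}\,dx}{j^2+x^2}=Cj^{-3/2}. \tag{B.1}$$

Let $F\in C^2[0,H]$ be the initial datum on a side $\Gamma'$. Two integrations by parts give

$$\mu_m^2\int_0^HF\phi_m=\big[F'\phi_m-F\phi_m'\big]_0^H-\int_0^HF''\phi_m .$$

At a Robin end, $\phi_m'=\pm\alpha\phi_m$ is bounded. Writing $b_m(z)=\phi_m'(z)/\mu_m$, we obtain

$$(\mathbf w_1)_{\Gamma',m}=\sum_{\text{Dirichlet ends }z}\pm F(z)\,\frac{b_m(z)}{\mu_m}+O(m^{-2}).$$

This proves both claims about $\mathbf B_1$, since the sides of interior subdomains have no Dirichlet ends.

It remains to show that every block $T^{\Gamma\Gamma'}$ maps the sequence $b_m(z)/\mu_m$ to a sequence of size $O(j^{-3/2})$. This is clear for the diagonal blocks. For a block (3.4), apply Lemma 4.2 with the decreasing weights

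$$\omega_m=\frac{1}{\mu_{\Gamma',m}\,(\mu_{\Gamma,j}^2+\mu_{\Gamma',m}^2)} .$$

The $j$th entry of the image has modulus at most $C\sum_m m^{-1}(j^2+m^2)^{-1}$, which is $O(j^{-3/2})$ by (B.1). Thus $\mathbf w_2\in X$, and consequently $\mathbf w_n\in X$ for all $n\ge2$. ∎
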